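# Spectral Gradient Estimation for Implicit Distributions Breaks Down Just Beyond Log-Concavity

Claude

*Autonomous unpublished manuscript*

## Abstract

The score of a well-conditioned strongly log-concave density can be learned to any fixed relative accuracy in time polynomial in the dimension $d$. We show that arbitrarily little negative curvature defeats the methods that achieve this, even under dimension-free isoperimetry. For every $\varepsilon\in(0,1)$ and all large $d$, we construct a density $e^{-V}$ with $-\varepsilon I\preceq\nabla^2V\preceq I$ that is a bi-Lipschitz image of a Gaussian, with a constant depending only on $\varepsilon$. Every polynomial of degree at most $c_\varepsilon d$ has relative squared error at least $1-\varepsilon$ for its score. So does the spectral Stein gradient estimator with an RBF kernel, at every sample size, provided that the bandwidth times the smallest retained eigenvalue is at least $e^{-c_\varepsilon d}$. If tensor PCA is hard at constant signal-to-noise ratio, then no polynomial-time estimator reaches relative squared error $c\varepsilon^2$ on this class, even when it is given the parameters of the generator.

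## 1. Introduction

Learning with an implicit distribution $q$ often requires its score $g=\nabla\log q$, although only a sampler is available. Shi, Sun & Zhu (2018) estimate $g$ by expanding it in kernel eigenfunctions. The error bound for their spectral Stein gradient estimator (SSGE) involves the kernel spectrum and the RKHS norm of $g$. It leaves open for which high-dimensional distributions these quantities are moderate, and whether another efficient method can succeed when they are not.

Recent work settles the strongly log-concave case. Under such measures, polynomials approximate Lipschitz functions at a dimension-free rate (Bizeul, 2026). If the condition number is bounded, polynomial regression learns the score to any fixed relative accuracy in time $d^{O(1)}$ (Baliga, 2026).

The output of a nonlinear generator is rarely log-concave. A Lipschitz generator does, however, inherit a log-Sobolev inequality from its Gaussian input. For sampling from a known score, this inequality and a Lipschitz score are an adequate substitute for strong log-concavity (Vempala & Wibisono, 2019). Isoperimetry also governs the statistical efficiency of score matching (Koehler et al., 2023). One might therefore expect it to make score estimation tractable.

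We prove that it does not for polynomial and RBF kernel methods, and we give a reduction that covers all efficient methods. Consider bi-Lipschitz images $e^{-V}$ of a Gaussian with $\kappa I\preceq\nabla^2V\preceq I$, all constants being independent of $d$.

* For every $\kappa>0$, SSGE reaches any fixed relative accuracy with polynomial resources (Theorem 1). This is a short consequence of Bizeul's inequality.
* For every $\kappa<0$ and a large enough bi-Lipschitz constant, polynomials of degree proportional to $d$ can be almost useless. The same holds for RBF kernel functions up to an exponentially large norm (Theorems 2 and 3). These results are unconditional.
* In that regime, an efficient estimator of small fixed relative error would solve tensor PCA at constant signal-to-noise ratio (Theorem 4).

The main step is geometric. We show that a Gaussian cloud around a random polynomial surface, after an exponentially small modification, is a strongly log-concave measure seen through a slowly bending change of coordinates.

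## 2. Background

We write $\|\cdot\|_q$ for the $L^2(q)$ norm, summed over coordinates for vector fields. Derivatives are measured in multilinear operator norm.

### 2.1. Spectral Stein Gradient Estimator

Let $\mathcal H$ be the RKHS of $k(x,x')=\exp(-|x-x'|^2/2\sigma^2)$. Given samples $x^1,\dots,x^M$, put

$$\hat\Sigma=\frac1M\sum_{l}k(x^l,\cdot)\otimes k(x^l,\cdot),\qquad \hat s_i=\frac1M\sum_l\partial_{x_i}k(x^l,\cdot).$$

Let $(\hat\mu_j,e_j)$ be the eigenpairs of $\hat\Sigma$ in decreasing order. The Nyström eigenfunctions are $e_j/\sqrt{\hat\mu_j}$, so SSGE with $J$ terms is

$$\hat g_i=-\sum_{j\le J}\hat\mu_j^{-1}\langle e_j,\hat s_i\rangle_{\mathcal H}\,e_j .$$

Since $\|\partial_{x_i}k(x,\cdot)\|_{\mathcal H}=1/\sigma$, every sample satisfies

$$\|\hat g\|_{\mathcal H}\le \frac{\sqrt d}{\sigma\hat\mu_J}.\tag{1}$$

### 2.2. Tensor PCA

In the problem $\mathrm{TPCA}(p,\beta)$ we observe $\Theta\in(\mathbb R^n)^{\otimes p}$ and must distinguish

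$$\Theta=G\quad\text{from}\quad\Theta=\beta\sqrt n\,\xi^{\otimes p}+G .$$

Here $G$ has independent standard Gaussian entries and $\xi$ is uniform on the unit sphere. Exhaustive search succeeds once $\beta$ is a large constant (Richard & Montanari, 2014). For $p\ge3$, known polynomial-time tests need $\beta$ of order $n^{(p-2)/4}$, and low-degree calculations predict that this is necessary (Kunisky et al., 2019). We only use hardness at constant $\beta$.

## 3. Theoretical Results

**Definition 1.** $\mathcal Q_d(\kappa,K)$ consists of the densities $q=e^{-V}$ on $\mathbb R^d$ such that:

1. $V\in C^2$ and $\kappa I\preceq\nabla^2V\preceq I$ everywhere;
2. $q$ is the image of $N(0,I_d)$ under a bijection $T$ such that $T$ and $T^{-1}$ are $K$-Lipschitz.

Each member has a 1-Lipschitz score and log-Sobolev constant at most $K^2$. For $\kappa>0$, the second condition follows from the first with $K=\kappa^{-1/2}$ (Lemma 1).

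### 3.1. A Family of Nearly Log-Concave Implicit Distributions

Fix an odd $p\ge3$, and let $\mathcal T$ be the set of products $v_1\otimes\dots\otimes v_p$ of unit vectors in $\mathbb R^n$. A linear map $A:(\mathbb R^n)^{\otimes p}\to\mathbb R^m$ is *$\delta$-regular* if

$$|\langle A\xi,A\xi'\rangle-\langle\xi,\xi'\rangle|\le\delta\qquad(\xi,\xi'\in\mathcal T).$$

Fix an efficiently computable smooth $\varrho:[0,\infty)\to[0,4]$, supported in $[1/8,4]$, with $\varrho(s)=s$ on $[1/4,3]$. With $\bar z=z/|z|$, define

$$a(z)=\varrho(|z|)\Big(p^{-1/2}A\bar z^{\otimes p},\ \sqrt{1-1/p}\Big)\in\mathbb R^{m+1}.$$

Our generator, in dimension $d=n+m+1$, is

$$X=\big(U,\ \lambda\sqrt n\,a(Z)+W\big).\tag{2}$$

The variables $U,W,Z$ are independent. The vectors $U\in\mathbb R^n$ and $W=(W',W_0)\in\mathbb R^{m}\times\mathbb R$ are standard Gaussian, and $Z$ has density proportional to $\exp\{-n(|z|^2/2+\vartheta(z))\}$.

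**Proposition 1.** *There are $\delta_0,\lambda_0,C_1,c>0$, depending only on $p$, with the following property. Let $\lambda\ge\lambda_0$, $\alpha\ge1$, $\alpha n\le m\le2\alpha n$ and $n\ge n_0(p,\lambda,\alpha)$. Let $A$ be $\delta_0$-regular. Let $\vartheta$ be smooth, with $\vartheta$ and its first two derivatives bounded by $\delta_0$. These data determine a smooth density $q=e^{-V}$, with score $g$, such that:*

*(i) $-(C_1/\lambda)I\preceq\nabla^2V\preceq C_1I$ everywhere.*

*(ii) $q$ is a bi-Lipschitz image of $N(0,I_d)$, with a constant depending only on $p,\lambda,\alpha$.*

*(iii) A vector $X^*\sim q$ can be coupled with $(U,W,Z)$ so that the event*
$$\mathcal E=\{X^*=X,\ \ |g(X)+(0,W)|\le C_1\sqrt n\}$$
*has probability at least $1-e^{-cn}$.*

*(iv) $\big|\|g\|_q-\sqrt m\big|\le C_1\sqrt n$.*

After dilation by $\sqrt{C_1}$, this density lies in $\mathcal Q_d(-1/\lambda,K)$ for some $K=K(p,\lambda,\alpha)$. Dilation does not affect relative errors.

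### 3.2. Error Bounds

**Theorem 1 (Positive Curvature).** *For $\kappa,\eta\in(0,1]$ there is $C$ such that the following holds for all $d\ge2$ and all $q=e^{-V}$ with $\kappa I\preceq\nabla^2V\preceq I$. Run SSGE on $M\ge2d^{2C+1}$ independent samples with $\sigma^2=d$, keeping the eigenvalues $\hat\mu_j\ge d^{-C}$. Then $\|\hat g-g\|_q^2\le\eta\|g\|_q^2$ with probability at least $1-1/d$.*

**Theorem 2 (Truncation Error).** *For every $\varepsilon\in(0,1)$ there are $K,c>0$ such that, for all large $d$, some $q\in\mathcal Q_d(-\varepsilon,K)$ satisfies $\|g\|_q^2\ge cd$ and*

$$\|P-g\|_q^2\ge(1-\varepsilon)\|g\|_q^2$$

*for every polynomial vector field $P$ of degree at most $cd$.*

In particular, some 1-Lipschitz coordinate $g_i$ stays a constant distance from all polynomials of degree at most $cd$. Thus no dimension-free approximation rate, however slow, holds on this class or under a log-Sobolev inequality.

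**Theorem 3 (Lower Bound for SSGE).** *In Theorem 2, one can choose $K,c,q$ so that also*

$$\|f-g\|_q^2\ge(1-\varepsilon)\|g\|_q^2$$

*for every bandwidth $\sigma>0$ and every $f\in\mathcal H^d$ with $\|f\|_{\mathcal H}\le\sqrt d\,e^{cd}$. By (1), this applies to SSGE whenever $\sigma\hat\mu_J\ge e^{-cd}$, for every sample of every size. Both $\sigma$ and $J$ may depend on the data.*

For the last result, an estimator is a randomized algorithm that receives samples from $q$ and a point $x$, and returns $\hat g(x)$. We count real arithmetic operations, random draws and samples at unit cost.

**Theorem 4 (Computational Hardness).** *Fix an odd $p\ge3$. There is $c_p>0$ such that for every $\varepsilon\in(0,1)$ there are constants $K,\beta$ with the following property. Suppose an estimator runs in time $\mathsf t(d)=e^{o(d)}$ and satisfies*

$$\mathbb E\|\hat g-g\|_q^2\le c_p\varepsilon^2\|g\|_q^2$$

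*for all large $d$ and all $q\in\mathcal Q_d(-\varepsilon,K)$. Then $\mathrm{TPCA}(p,\beta)$ has a test with type I error $o(1)$ and power at least $3/4-o(1)$. The test runs in time $\mathrm{poly}(n)\,\mathsf t(d)$, where $d=\Theta(n)$.*

*It suffices that the estimator works on the members of this class given by Proposition 1, with $\vartheta$ as in (13). It may also receive $A$ as input.*

In the last statement $A$ determines $q$, so the obstacle is purely computational.

## 4. Related Work

**Score estimation.** Zhou et al. (2020) treat SSGE as spectral regularization, and we use their viewpoint in Theorem 1. Wibisono et al. (2024) find minimax rates for Lipschitz scores in fixed dimension. Bizeul & Klartag (2025) connect high-dimensional regression to polynomial approximation. Baliga (2026) shows that squared score error $d/D$ costs $\binom{d+D}{D}^{\Theta(1)}$ samples when the Hessian and all Gaussian posterior covariances are bounded, and gives matching algorithms. His class contains $\mathcal Q_d(\kappa,K)$ for $\kappa>0$. Our results show that, for those algorithms, isoperimetry cannot replace the posterior covariance condition.

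**Hardness.** Computational lower bounds are known for the scores of Gaussian pancakes (Song, 2024), for diffusion-based sampling (Montanari & Vu, 2025), and for learning ReLU generators (Chen et al., 2022). To our knowledge, none of these gives hard instances with both a dimension-free Hessian bound and a dimension-free log-Sobolev constant.

**Techniques.** Noisy random polynomial encodings were studied by Fyodorov (2019). Our change of variables is built from two additive coupling layers (Dinh et al., 2015). The Hermite calculation in Appendix B follows the low-degree method (Kunisky et al., 2019), with coefficients allowed to depend arbitrarily on $A$. Appendix C uses the familiar device of reading a planted joint law in two orders. Like Song (2024), it turns a score estimator into a test of Gaussianity.

## 5. Conclusion

Among well-conditioned images of a Gaussian, the behavior of SSGE changes when the lower curvature bound changes sign. If tensor PCA is hard at constant signal-to-noise ratio, the same threshold applies to all polynomial-time estimators. We do not treat $\kappa=0$ or optimize $K$ as a function of $\varepsilon$. It also remains open whether the error $c_p\varepsilon^2$ in Theorem 4 can be raised to $1-\varepsilon$.

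## A. Proof of Proposition 1

In this appendix all constants, including those in $O(\cdot)$, depend only on $p$. In particular they do not depend on $\lambda$ or $\alpha$. We fix $\delta_0$ and $\lambda_0$ last. Two classical results are needed.

**Lemma 1** (Caffarelli, 2000)**.** *If the potential of a density has Hessian between $\kappa_1I$ and $\kappa_2I$, with $\kappa_1>0$, then the Brenier map from the standard Gaussian to it is $\kappa_1^{-1/2}$-Lipschitz and has a $\kappa_2^{1/2}$-Lipschitz inverse.*

**Lemma 2** (Brascamp & Lieb, 1976)**.** *If the potential of a density has Hessian at least $\kappa_1I$, with $\kappa_1>0$, then $\operatorname{Var}f\le\kappa_1^{-1}\mathbb E|\nabla f|^2$.*

For $w=(w',w_0)\in\mathbb R^{m+1}$ define the seminorm

$$\|w\|_*=\max\Big\{|w_0|,\ \sup_{\xi\in\mathcal T}|\langle w',A\xi\rangle|\Big\}.$$

If $A$ is 1-regular, then $\|w\|_*\le2|w|$.

**Lemma 3.** *(a) If $m\ge Cn$ and $A$ has independent $N(0,1/m)$ entries, then $A$ is $O(\sqrt{n/m})$-regular with probability at least $1-e^{-n}$.*

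*(b) There is $b_0$ such that, for 1-regular $A$ and $w\sim N(0,I/n)$, we have $\mathbb P(\|w\|_*>b_0)\le e^{-n}$.*

*Proof.* The norm of an $l$-linear form on $\mathbb R^n$ is at most twice its largest absolute value on $l$-tuples from a $1/(2l)$-net of the sphere. There are at most $(1+4l)^{ln}$ such tuples. For (a), take $l=2p$ and use Bernstein's bound $2e^{-cm\delta^2}$, valid for $\delta\le1$, at each tuple. For (b), take $l=p$ and use the Gaussian tail bound with variance at most $2/n$. □

**Lemma 4.** *For 1-regular $A$ and $r>0$ there are smooth functions $N_r\ge0$ and $\chi_r\in[0,1]$ on $\mathbb R^{m+1}$ such that:*

* *$0\preceq\nabla^2N_r\preceq I$ and $\|w-\nabla N_r(w)\|_*\le3r$;*
* *$N_r=0$ and $\chi_r=1$ when $\|w\|_*\le r$, and $\chi_r=0$ when $\|w\|_*\ge5r$;*
* *$\|D^j\chi_r\|\le Cr^{-j}$ for $j=1,2$.*

*Proof.* Take half the squared Euclidean distance to the convex set $\{\|w\|_*\le2r\}$. This function is convex, and its gradient, the identity minus the projection, is 1-Lipschitz. Let $N_r$ be its convolution with a smooth probability density supported in the Euclidean ball of radius $r/2$. The claims about $N_r$ follow, and $N_r\ge r^2/2$ when $\|w\|_*\ge5r$.

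Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$. Put $\chi_r=\chi(4N_r/r^2)$. Its derivative bounds follow from $|\nabla N_r|^2\le2N_r$. □

We next record the geometry of $a$. Let $\Phi$ be defined as $a$ is, with $A$ replaced by the identity. On the shell $\mathcal S=\{1/4\le|z|\le3\}$, differentiation gives $D\Phi^\top D\Phi=I$. For $z,z'\in\mathcal S$ and $\rho=\langle\bar z,\bar z'\rangle$,

$$|\Phi(z)-\Phi(z')|^2=(|z|-|z'|)^2+\tfrac2p|z||z'|(1-\rho^p)\ge\tfrac1{2p}|z-z'|^2,$$

because $1-\rho^p\ge(1-\rho)/2$ for odd $p$.

Consider a derivative of $\Phi$ of order $0\le j\le4$ in unit directions $v_1,\dots,v_j$. By the Leibniz rule, its tensor part is a combination of elements of $\mathcal T$ whose coefficients have bounded absolute sum. Hence, for all $z$,

$$|\langle w,D^ja(z)[v_1,\dots,v_j]\rangle|\le C\|w\|_*.\tag{3}$$

For the same reason, inner products of such derivatives of $a$ differ by $O(\delta_0)$ from those of $\Phi$. Therefore, on $\mathcal S$,

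$$\|Da^\top Da-I\|_{C^2}\le C\delta_0,\qquad |a(z)-a(z')|^2\ge\tfrac1{2p}|z-z'|^2-C\delta_0.\tag{4}$$

**Lemma 5.** *For small $\delta_0$ there are a constant $r_1>0$ and a smooth $h:\mathbb R^{m+1}\to\mathbb R^n$ with $\|h\|_{C^2}\le C$ such that the following holds. If $y=a(z)+w$ with $1/2\le|z|\le2$ and $\|w\|_*\le r_1$, then*

$$|h(y)-z|\le C\|w\|_*,\qquad Da(h(y))^\top\big(y-a(h(y))\big)=0,$$

$$|D^jh(y)[w_1,\dots,w_j]|\le C\prod_i\|w_i\|_*\qquad(j=1,2,3).$$

*Proof.* For a small constant $r_0$, consider the open set

$$\Omega=\{a(z)+w:\ 1/3<|z|<5/2,\ \|w\|_*<r_0\}.$$

For $y=a(z)+w\in\Omega$, minimize $\mathcal L(\zeta)=|y-a(\zeta)|^2/2$ over $\mathcal S$. By (3) and (4),

$$\mathcal L(\zeta)-\mathcal L(z)\ge|\zeta-z|^2/(4p)-C(\delta_0+r_0).$$

All minimizers thus lie within $C\sqrt{\delta_0+r_0}$ of $z$. For small $\delta_0,r_0$ this ball is interior to $\mathcal S$, and on it

$$\nabla^2\mathcal L=Da^\top Da-\langle y-a,D^2a\rangle\succeq I/2.$$

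The minimizer $h_0(y)$ is therefore unique. Since $|\nabla\mathcal L(z)|\le C\|w\|_*$, it satisfies $|h_0(y)-z|\le C\|w\|_*$.

It also solves $Da(\zeta)^\top(y-a(\zeta))=0$. The left side is affine in $y$. By (3), its $\zeta$-derivatives of order at most three are bounded, and their derivatives in a $y$-direction $w_1$ are $O(\|w_1\|_*)$. Implicit differentiation gives smoothness and the stated derivative bounds for $h_0$.

Let $\omega$ be smooth, equal to 1 on $[0.45,2.1]$ and supported in $[0.4,2.2]$. Put

$$h(y)=\omega(|h_0(y)|)\,\chi_{r_0/6}\big(y-a(h_0(y))\big)\,h_0(y).$$

This vanishes outside the closed subset $\{a(\zeta)+w:0.4\le|\zeta|\le2.2,\ \|w\|_*\le5r_0/6\}$ of $\Omega$, so it extends smoothly by zero. For small $r_1$ it agrees with $h_0$ near all the points in the statement. □

We now prove the proposition.

*Proof.* Divide $X,U,W$ by $\sqrt n$. Then $X=(U,Y)$ with $Y=\lambda a(Z)+W$, and the noises have covariance $I/n$. Write $\gamma$ for the density of $U$, and put $\epsilon_1=\delta_0+1/\lambda$.

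**Step 1: the change of variables.** For a large constant $L$, let $\Lambda=L(\lambda+\sqrt\alpha)$. Define $S(u,y)=(z,w)$ by

$$z=\frac u\lambda+\chi\Big(\frac{|u|}{L\lambda}\Big)h\Big(\frac y\lambda\Big),\qquad w=y-\lambda\,\chi\Big(\frac{|y|}\Lambda\Big)a(z).\tag{5}$$

For fixed $y$, the map $u\mapsto\lambda z$ differs from the identity by a $1/2$-Lipschitz map. So does $y\mapsto w$ for fixed $z$. Hence $S$ is a diffeomorphism with a bi-Lipschitz constant depending only on $p,\lambda$.

Both perturbations have derivatives of rank at most one. Thus $\det DS=\lambda^{-n}\mathcal J$, where $1/4\le\mathcal J\le9/4$ and $\|\mathcal J\|_{C^2}\le C$. The chain rule and (3) give, for all $v\in\mathbb R^{m+1}$,

$$\|Dz\|\le\frac C\lambda,\quad\|Dw\|\le C,\quad\|D^2z\|\le\frac C{\lambda^2},\quad\|\langle v,D^2w\rangle\|\le\frac{C\|v\|_*}\lambda.\tag{6}$$

Moreover, $D^2z=0$ unless $|z|\le C$, and $D^2w=0$ unless $|w|\le C\Lambda$.

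Define the typical sets

$$\mathcal G=\{(z,w):0.9\le|z|\le1.1,\ \|w\|_*\le b_0,\ |w|\le3\sqrt\alpha\},\qquad\mathcal Y=\{\lambda a(z)+w:(z,w)\in\mathcal G\}.$$

The tilt $\vartheta$ changes probabilities by a factor of at most $e^{2\delta_0n}$. Gaussian concentration and Lemma 3 therefore give $\mathbb P((Z,W)\notin\mathcal G)\le e^{-cn}$.

By Lemma 5, there is a constant $b_1\ge2$ with $\lambda|z-h(a(z)+w/\lambda)|\le b_1$ on $\mathcal G$. Put $\mathcal B=\{|u|\le b_1\}\times\mathcal Y$. Near $\mathcal B$ both cutoffs in (5) equal 1. Consequently $S^{-1}$ maps $(z,w)\in\mathcal G$ to a point of $\mathcal B$ with $y=\lambda a(z)+w$.

If $(u,y)\in\mathcal B$ and $y=\lambda a(z^\circ)+w^\circ$ with $(z^\circ,w^\circ)\in\mathcal G$, then $(z,w)=S(u,y)$ satisfies

$$|z-z^\circ|\le2b_1/\lambda,\qquad|w-w^\circ|\le C.\tag{7}$$

So on $S(\mathcal B)$ we have $0.8\le|z|\le1.2$ and $\|w\|_*<b_2$, for a constant $b_2\ge b_0+1$.

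**Step 2: a small correction.** In the vector $S^{-1}(Z,W)$, the block $u$ is not independent of $y$. We now find a $C^2$-small change of potential that removes this dependence on $\mathcal B$.

On $\mathcal R=\{1/2\le|z|\le2,\ \|w\|_*\le6b_2\}$, regard

$$y=\lambda a(z)+w,\quad\zeta=h(y/\lambda),\quad u=\lambda(z-\zeta),\quad r=y-\lambda a(\zeta)$$

as functions of $(z,w)$. Lemma 5 applies once $\lambda\ge6b_2/r_1$. Since $h(a(z))=z$,

$$u=-\int_0^1Dh\big(a(z)+tw/\lambda\big)[w]\,dt,\qquad r=w+\int_0^1Da(z-tu/\lambda)[u]\,dt.$$

Hence $|u|$ and $\|r\|_*$ are at most a constant $b_3\ge b_1$. The first two derivatives of $(u,\zeta,r)$ with respect to $(z,w)$ are bounded by $C$, uniformly in $\lambda$.

The quantities $\zeta$ and $r$ depend only on $y$. For $v\in\mathbb R^n$ set

$$\Psi(v,y)=\tfrac12|\zeta+v/\lambda|^2+\vartheta(\zeta+v/\lambda)+\tfrac12|y-\lambda a(\zeta+v/\lambda)|^2,$$

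$$e(v,y)=\chi(|v|/b_3)\big[\Psi(v,y)-\Psi(0,y)-\tfrac12|v|^2\big].$$

Let $Q=\int_0^1(1-t)D^2a(\zeta+tv/\lambda)[v,v]\,dt$. Because $Da(\zeta)^\top r=0$, the bracket equals

$$\frac{|Da(\zeta)v|^2-|v|^2}2+\vartheta(\zeta+v/\lambda)-\vartheta(\zeta)+\frac{\langle\zeta,v\rangle+\langle Da(\zeta)v-r,Q\rangle}\lambda+\frac{|v|^2+|Q|^2}{2\lambda^2}.$$

By (3) and (4), $e$ has $C^2$ norm $O(\epsilon_1)$ as a function of $(v,z,w)\in\mathbb R^n\times\mathcal R$. Define

$$\ell(y)=\frac1n\log\int \exp\{-ne(v,y)\}\gamma(v)\,dv,\qquad\pi(v\mid y)=\gamma(v)\exp\{-n(e(v,y)+\ell(y))\}.$$

Along a unit direction in $(z,w)$,

$$\ell'=-\mathbb E_\pi e',\qquad \ell''=-\mathbb E_\pi e''+n\operatorname{Var}_\pi e'.$$

The density $\pi$ is $(n/2)$-strongly log-concave, so Lemma 2 gives $n\operatorname{Var}_\pi e'=O(\epsilon_1^2)$. Thus $\ell$ also has $C^2$ norm $O(\epsilon_1)$ in $(z,w)$.

Take a smooth $\omega_1$ equal to 1 on $[0.7,1.3]$ and supported in $[0.6,1.9]$. The function

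$$\varphi(z,w)=-\omega_1(|z|)\,\chi_{b_2}(w)\,\big(e(u,y)+\ell(y)\big)$$

extends smoothly by zero outside $\mathcal R$, and $\|\varphi\|_{C^2}=O(\epsilon_1)$.

**Step 3: the density and its curvature.** Put

$$H(w)=\tfrac12|w|^2-(1-\Lambda^{-1})N_{6b_2}(w),\qquad F(z,w)=\tfrac12|z|^2+\vartheta(z)+H(w)+\varphi(z,w).$$

We have $\Lambda^{-1}I\preceq\nabla^2H\preceq I$ everywhere, and $\nabla^2H=I$ on the support of $\varphi$. For small $\epsilon_1$, these facts and Lemma 4 give

$$\Lambda^{-1}I\preceq\nabla^2F\preceq2I,\qquad|\nabla_zF|\le|z|+C,\qquad\|\nabla_wF\|_*\le C+2|w|/\Lambda.\tag{8}$$

Let $q_0\propto e^{-nF\circ S}\mathcal J$ be the image under $S^{-1}$ of the law proportional to $e^{-nF}$. Let $q$ be its dilation by $\sqrt n$. Lemma 1 and Step 1 prove (ii). At corresponding points,

$$\nabla^2V=DS^\top(\nabla^2F)DS+\langle\nabla_zF,D^2z\rangle+\langle\nabla_wF,D^2w\rangle-n^{-1}\nabla^2\log\mathcal J.$$

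The first term lies between $0$ and $CI$. By (6), (8) and the supports of $D^2z$ and $D^2w$, the others are $O(\lambda^{-2})$, $O(\lambda^{-1})$ and $O(n^{-1})$. This proves (i).

**Step 4: the mass outside $\mathcal G$.** Normalize $e^{-nH}$ by $\int e^{-n|w|^2/2}dw$. Let $m_0,m_1,m_2$ be its masses on the sets where $\|w\|_*$ lies in $[0,b_0]$, $(b_0,b_0+1]$ and $(b_0+1,\infty)$, and let $m_*$ be their sum. On the first two sets it is the Gaussian density, so $m_0\ge1/2$, $m_1\le e^{-n}$ and $m_0+m_1\le1$.

Apply Lemma 2 to the 2-Lipschitz function $\min\{1,(\|w\|_*-b_0)_+\}$. This gives

$$\frac{m_0m_2}{m_*^2}\le\frac{4\Lambda}n\cdot\frac{m_1}{m_*}.$$

Hence $m_2\le2e^{-n}$ for large $n$.

Let $\mathcal Z$ be the integral of $\exp\{-n(|z|^2/2+\vartheta+|w|^2/2)\}$. Since $|\varphi|\le C\epsilon_1$, for small $\epsilon_1$ we obtain

$$\mathcal Z^{-1}\int_{\mathcal G^c}e^{-nF}\le e^{C\epsilon_1n}(e^{-cn}+2e^{-n})\le e^{-c'n}.\tag{9}$$

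**Step 5: comparison with the generator.** Let $q_1$ be the density of $S^{-1}(Z,W)$. Let $\tilde q$ be the image under $S^{-1}$ of $e^{-nF}/\mathcal Z$, which is a multiple of $q_0$. By the choice of $\varphi$, on $\mathcal B$ we have

$$q_1(u,y)=\nu(y)\pi(u\mid y),\qquad\tilde q(u,y)=\nu(y)\gamma(u),$$

where $\nu(y)=\exp\{-n\Psi(0,y)+n\ell(y)\}/(\lambda^n\mathcal Z\gamma(0))$.

By Step 1, the $y$-marginal of $q_1\mathbf 1_{\mathcal B}$ is within $O(e^{-cn})$ of the law of $Y$ in $L^1$. Both $\gamma$ and $\pi(\cdot\mid y)$ give $\{|u|\le b_1\}$ mass at least $1-e^{-cn}$, because $\pi\le e^{C\epsilon_1n}\gamma$. So $\nu\mathbf 1_{\mathcal Y}$ is within $O(e^{-cn})$ of the law of $Y$, and $\tilde q\mathbf 1_{\mathcal B}$ is within $O(e^{-cn})$ of the law of $(U,Y)$. By (9), $\tilde q(\mathcal B^c)\le e^{-c'n}$. After normalization, $q_0$ is exponentially close to the law of $X$ in total variation.

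Near $\mathcal B$ we have $\mathcal J=1$, $\nabla_wF=w+O(1)$ and $Dw=(0,I)-\lambda\,Da\,Dz$. By (3), (6) and (8),

$$\nabla(F\circ S)=(0,w)+O(1)\quad\text{on }\mathcal B.$$

When $(Z,W)\in\mathcal G$ and $|U|\le b_1$, (7) lets us replace $w$ by $W$ at the point $X$. Undoing the scaling and taking a maximal coupling proves (iii).

Finally, $g$ has mean zero, so (i) and (ii) give $\|g\|_{L^4(q)}\le C(p,\lambda,\alpha)\sqrt d$. The contribution of $\mathcal E^c$ to $\|g\|_q$ is therefore $o(1)$, and (iv) follows from (iii). □

## B. Error Bounds of SSGE

We use two more published results. Write $Q^{=j}$ for the degree-$j$ Hermite component of $Q$.

**Lemma 6** (Nelson, 1973; Beckner, 1992)**.** *Under a standard Gaussian measure or the uniform measure on a sphere, a polynomial of degree at most $D$ satisfies $\|P\|_r\le(r-1)^{D/2}\|P\|_2$ for $r\ge2$. In the Gaussian case, also $\|Q^{=j}\|_2\le(r-1)^{-j/2}\|Q\|_r$ for $1<r\le2$.*

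**Lemma 7** (Bizeul, 2026, Theorem 1.1, rescaled)**.** *If $\nabla^2V\succeq\kappa I$ with $\kappa>0$, every 1-Lipschitz function is within squared $L^2(e^{-V})$ distance $1/(\kappa(D+1))$ of a polynomial of degree at most $D$.*

For the lower bounds, take $p=5$ and $\vartheta=0$, and let $A$ have independent $N(0,1/m)$ entries, with $\alpha n\le m\le2\alpha n$. The middle $m$ coordinates of (2) are

$$Y'=tB+W',\qquad B=\sqrt m\,A\bar Z^{\otimes p},\qquad t=\lambda\varrho(|Z|)\sqrt{n/(pm)}.\tag{10}$$

Let $H_\nu$ be the orthonormal Hermite polynomials on $\mathbb R^m$, and define

$$L_j^2=\sum_{|\nu|=j}\big(\mathbb E_{\bar Z}H_\nu(B)\big)^2.$$

**Lemma 8.** *With probability at least $2/3$ over $A$,*

$$L_j^2\le(400e\,\alpha j/n)^j\qquad\text{for all }1\le j\le n/5.\tag{11}$$

*Proof.* Fix unit vectors $\bar z,\bar z'$ with inner product $\rho$. Over the randomness of $A$, the corresponding vectors $B,B'$ are standard Gaussian with coordinatewise correlation $\rho^5$. Hence $\mathbb E_AH_\nu(B)H_\nu(B')=\rho^{5|\nu|}$. For independent uniform directions, $\mathbb E\rho^l\le(l/n)^{l/2}$. Therefore

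$$\mathbb E_AL_j^2=\binom{m+j-1}j\mathbb E\rho^{5j}\le\Big(\frac{4e\alpha n}j\Big)^j\Big(\frac{5j}n\Big)^{2j}=\Big(\frac{100e\alpha j}n\Big)^j.$$

Apply Markov's inequality and $\sum_{j\ge1}4^{-j}=1/3$. □

**Lemma 9.** *There is an absolute $c_2>0$ such that the following holds for every $A$ satisfying (11). For every fixed $t\ge0$ and every polynomial field $P:\mathbb R^m\to\mathbb R^m$ of degree at most $D$, where $1\le D\le c_2n/\alpha$,*

$$\mathbb E|P(tB+W')-W'|^2\ge m\Big(1-\frac8{1+t^2}\Big).$$

*Proof.* Put $v=1+t^2$, $\tilde Y=(tB+W')/\sqrt v$ and $\tilde P(y)=P(\sqrt v\,y)$. In this proof, norms and $\mathbb E_\gamma$ refer to the standard Gaussian measure. Mehler's formula gives $\mathbb EH_\nu(\tilde Y)=(t^2/v)^{|\nu|/2}\mathbb EH_\nu(B)$. So every polynomial $Q$ satisfies

$$|\mathbb EQ(\tilde Y)-\mathbb E_\gamma Q|\le\sum_{j\ge1}L_j\|Q^{=j}\|_2.\tag{12}$$

First take $Q=\tilde P_i^2$. For $1\le j\le2D$, Lemma 6 with $r=1+j/(2D)$ gives

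$$\|Q^{=j}\|_2\le(2D/j)^{j/2}(1+j/D)^D\|\tilde P_i\|_2^2\le(2e^2D/j)^{j/2}\|\tilde P_i\|_2^2.$$

By (11), the right side of (12) is at most $\sum_{j\ge1}(800e^3c_2)^{j/2}\|\tilde P_i\|_2^2$. For small $c_2$ we conclude that

$$\mathbb E|\tilde P(\tilde Y)|^2\ge\tfrac12\|\tilde P\|_2^2.$$

Next take $Q=\operatorname{div}\tilde P$. Its components satisfy

$$\|Q^{=j}\|_2\le\sqrt{j+1}\sum_i\|\tilde P_i\|_2\le\sqrt{m(j+1)}\,\|\tilde P\|_2.$$

For small $c_2$ we have $L_j\le4^{-j}$ when $j\le D$. Hence (12) gives $|\mathbb EQ(\tilde Y)|\le2\sqrt m\|\tilde P\|_2$. Stein's identity in $W'$ now yields

$$\mathbb E\langle W',\tilde P(\tilde Y)\rangle=v^{-1/2}\,\mathbb E\operatorname{div}\tilde P(\tilde Y)\le\sqrt{8m/v}\,\big(\mathbb E|\tilde P(\tilde Y)|^2\big)^{1/2}.$$

Expand the squared error and minimize over the value of $\mathbb E|\tilde P(\tilde Y)|^2$. □

*Proof of Theorem 2.* Put $n=\lfloor(d-1)/(\alpha+1)\rfloor$ and $m=d-n-1$. For large $\alpha$ and $d$, Lemmas 3 and 8 provide a $\delta_0$-regular $A$ satisfying (11). Let $q$ be given by Proposition 1. For a polynomial field $P$ of degree at most $D$, with $1\le D\le c_2n/\alpha$, put $R=P(X)+(0,W)$.

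Condition on $|Z|=s\in[0.9,1.1]$, so that $t^2\ge\lambda^2/(13\alpha)$. If we also condition on $U$ and $W_0$, the middle block of $P(X)$ is a polynomial in $Y'$. Lemma 9 gives

$$\mathbb E[|R|^2\mid s]\ge m(1-104\alpha/\lambda^2).$$

Given $s$, the field $R$ has degree at most $5D$ in $\bar Z$ and at most $D$ in $(U,W)$. Lemma 6 and Minkowski's inequality bound its conditional $L^4$ norm by $3^{3D}$ times its conditional $L^2$ norm. By Cauchy–Schwarz,

$$\mathbb E[|R|^2\mathbf 1_{\mathcal E}\mid s]\ge\big(1-3^{6D}\,\mathbb P(\mathcal E^c\mid s)^{1/2}\big)\,\mathbb E[|R|^2\mid s].$$

With probability $1-o(1)$, both $s\in[0.9,1.1]$ and $\mathbb P(\mathcal E^c\mid s)\le e^{-cn/2}$ hold. Take $D=\lfloor c'd\rfloor$ with $c'=c'(\alpha)$ small. Proposition 1(iii) then gives, uniformly in $P$,

$$\|P-g\|_q\ge\big(\mathbb E|R|^2\mathbf 1_{\mathcal E}\big)^{1/2}-C_1\sqrt n\ge\sqrt m\,\big(1-104\alpha/\lambda^2-C_1\alpha^{-1/2}-o(1)\big).$$

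By (iv), $\|g\|_q/\sqrt m$ is within $C_1\alpha^{-1/2}$ of 1. Choose $\alpha$ large in terms of $\varepsilon$, then choose $\lambda\ge1/\varepsilon$ large, and dilate by $\sqrt{C_1}$. □

*Proof of Theorem 3.* Take $q,K,c$ from Theorem 2 with $\varepsilon/2$ in place of $\varepsilon$, and assume $c\le1/2$. Let $T$ be the map in Definition 1. We show that every $f\in\mathcal H^d$ is within $e^{-c'd}\|f\|_{\mathcal H}$, in $L^2(q)$, of a polynomial field of degree at most $cd$, where $c'>0$ does not depend on $\sigma$. The theorem then follows from the triangle inequality after decreasing $c$. Put $\sigma_0^2=6e^2K^2/c$.

Suppose $\sigma\ge\sigma_0$, and let $j=\lfloor cd\rfloor+1$. By the reproducing property, the $j$-th derivative of $f$ along any unit direction is at most $\sigma^{-j}\sqrt{(2j-1)!!}\,\|f\|_{\mathcal H}$. Also $(2j-1)!!\le2^jj!$ and $\mathbb E_q|x-T(0)|^{2j}\le(3K^2d)^j$. The Taylor polynomial $P$ of degree $j-1$ at $T(0)$ therefore satisfies

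$$\|f-P\|_q^2\le\frac{(6K^2d/\sigma^2)^j}{j!}\|f\|_{\mathcal H}^2\le e^{-j}\|f\|_{\mathcal H}^2.$$

Suppose $\sigma<\sigma_0$. The top eigenvalue of the kernel integral operator is at most its Hilbert–Schmidt norm. Since $T^{-1}$ is $K$-Lipschitz,

$$\|f\|_q^2\le\Big(\iint k^2\,dq\,dq\Big)^{1/2}\|f\|_{\mathcal H}^2\le\Big(1+\frac4{K^2\sigma_0^2}\Big)^{-d/4}\|f\|_{\mathcal H}^2.$$

In this case take $P=0$. □

*Proof of Theorem 1.* Here constants depend on $\kappa$ and $\eta$. Translate $q$ to have mean zero. Each $g_i$ is 1-Lipschitz, and $\|g_i\|_q^2=\mathbb E\,\partial_i^2V\in[\kappa,1]$.

*Approximation.* Let $P$ be the projection of $g_i$ onto polynomials of degree at most $D$. With $r=|x|^2/(2d)$, put

$$\tilde P=P\sum_{j\le l}r^j/j!,\qquad f=e^{-r}\tilde P.$$

Markov's inequality for a Poisson variable gives $|f-P|\le|P|\,r/(l+1)$. Under a log-concave law, all moments of a polynomial of bounded degree are comparable, independently of the dimension (Bizeul & Klartag, 2025, Proposition 2.3). By Lemma 7, we can choose constants $D$ and then $l$ so that

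$$\|f-g_i\|_q\le\sqrt{\eta\kappa}/6,\qquad\|\tilde P\|_q\le C.$$

On each line parallel to an axis, the conditional density, centered at its mode, lies between two fixed Gaussian-shaped functions. Equivalence of norms in finite dimension gives $\|\partial_jQ\|_q\le C\|Q\|_q$ for polynomials $Q$ of bounded degree. Take expectations in

$$\partial^\nu\tilde P(0)=\sum_{\nu'}\partial^{\nu+\nu'}\tilde P(x)\,(-x)^{\nu'}/\nu'!.$$

This shows that the monomial coefficients $c_\nu$ of $\tilde P$ are at most $d^{O(1)}$ in absolute value. Hence $\|f\|_{\mathcal H}^2=\sum_\nu c_\nu^2\,d^{|\nu|}\nu!\le d^{O(1)}$.

*Estimation.* Let $\iota:\mathcal H\to L^2(q)$ be the inclusion, and let $\Sigma=\iota^*\iota$. Stein's identity gives $s_i:=\mathbb E\hat s_i=-\iota^*g_i$. Both $\mathbb E\|\hat\Sigma-\Sigma\|^2_{\rm HS}$ and $\sum_i\mathbb E\|\hat s_i-s_i\|_{\mathcal H}^2$ are at most $1/M$. Let $\tau$ be the eigenvalue cutoff, and let $M\ge2d/\tau^2$. With probability at least $1-1/d$, we have $\|\hat\Sigma-\Sigma\|\le\tau$ and $\|\hat s_i-s_i\|_{\mathcal H}\le\tau$ for all $i$.

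Let $\Pi$ project onto the retained eigenvectors, and let $G=\hat\Sigma^{-1}\Pi$. Then

$$\hat g_i-f=-(I-\Pi)f+G\iota^*(g_i-f)+G\big(s_i-\hat s_i+(\Sigma-\hat\Sigma)f\big).$$

From $\Sigma\preceq\hat\Sigma+\tau I$ we get $\|\iota(I-\Pi)\|\le\sqrt{2\tau}$, $\|\iota G\iota^*\|\le2$ and $\|\iota G\|\le\sqrt{2/\tau}$. Therefore

$$\|\hat g_i-g_i\|_q\le3\|f-g_i\|_q+\sqrt{2\tau}\,(2\|f\|_{\mathcal H}+1).$$

For $\tau=d^{-C}$ with $C$ large, this is at most $\sqrt{\eta\kappa}$. Square and sum over $i$. □

## C. Proof of Theorem 4

*Proof.* Constants depend only on $p$. Take $\lambda=C_2/\varepsilon$, $\alpha=\lceil C_3\lambda^4\rceil$, $m=\alpha n$ and $\beta=8\lambda$, with $C_2,C_3$ large. We suppress the dilation by $\sqrt{C_1}$. Define $t$ and $B$ as in (10). Then $t^2\le16\lambda^2/(p\alpha)\le1/8$.

**Step 1: a joint law.** Give $(Z,A,Y_1)$, with $Y_1\in\mathbb R^m$, the density proportional to

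$$\exp\Big\{-\frac n2|z|^2-mt^2-\frac m2\|A\|_F^2-|y_1|^2+2t\langle y_1,B\rangle\Big\}.$$

Completing squares gives two descriptions of this law.

(a) The direction $\bar Z$ is uniform and independent of $(|Z|,Y_1)$. The radius $s=|Z|$ has density proportional to $s^{n-1}e^{-ns^2/2-mt^2}(1-2t^2)^{-m/2}$. Given $s$, we have $Y_1\sim N(0,I/(2-4t^2))$. Given $(Z,Y_1)$, the array $\sqrt mA$ equals $2t\,Y_1\otimes\bar Z^{\otimes p}$ plus standard Gaussian noise.

(b) Given $A$, the vector $Z$ has the density used in (2), with

$$\vartheta(z)=-\lambda^2\big(|a(z)|^2-|\Phi(z)|^2\big).\tag{13}$$

Moreover $Y_1=tB+W_1$, where $W_1\sim N(0,I/2)$ is independent of $(A,Z)$.

Given $Z$ alone, $A$ is a matrix of independent $N(0,1/m)$ entries, stretched by the factor $(1-2t^2)^{-1/2}$ along $\bar Z^{\otimes p}$. By Lemma 3, with probability $1-o(1)$ it is $\delta$-regular for $\delta=O(\alpha^{-1/2}+\lambda^2/\alpha)$. The argument preceding (4) then gives $\|\vartheta\|_{C^2}\le C\lambda^2\delta$. For large $C_3$, both $\delta$ and this bound are at most $\delta_0$. Call such an $A$ *good*. For good $A$, Proposition 1 supplies $q_A\in\mathcal Q_d(-\varepsilon,K)$.

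**Step 2: the test.** Given $\Theta$, draw $s$ and $Y_1$ as in (a). The one-dimensional law of $s$ can be sampled to total variation $o(1)$ in polynomial time. Put

$$r=\min\Big\{1,\frac{2t|Y_1|}{\beta\sqrt n}\Big\},\qquad\sqrt m\,A=\bar Y_1\otimes\big(r\Theta+\sqrt{1-r^2}\,G'\big)+(I-\bar Y_1\bar Y_1^\top)G'',$$

where $G',G''$ are fresh standard Gaussian arrays.

With probability $1-o(1)$ we have $|Y_1|\le\sqrt m$, and then the truncation in $r$ is inactive. So in the spiked case, $(s\xi,A,Y_1)$ has the law of Step 1 up to total variation $o(1)$. In the null case, $A$ is independent of $(s,Y_1)$.

Draw $W_2\sim N(0,I_m/2)$ and standard Gaussians $U,W_0$. Form

$$Y'=Y_1+W_2,\qquad X=\Big(U,\ Y',\ \lambda\sqrt{n(1-1/p)}\,\varrho(s)+W_0\Big).$$

Generate $M\le\mathsf t(d)$ training samples from (2), using only $A$ and fresh randomness. To draw their latent variables, run the Metropolis-adjusted Langevin algorithm for a fixed polynomial number of steps. For good $A$ the target is strongly log-concave, with bounded condition number and mode 0, so this achieves total variation $e^{-n}$ (Dwivedi et al., 2019). By Proposition 1(iii) and $M=e^{o(d)}$, the training set is then within $o(1)$ of $q_A^{\otimes M}$.

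Run the estimator at $X$, supplying $A$ if required, and let $\hat g'$ be the middle $m$ coordinates of its output. Given $s$, each coordinate of $Y'$ has variance $v=(1-t^2)/(1-2t^2)$. Compute

$$\hat R=-\hat g'-Y'/v,\qquad\Delta=W_2-\frac{Y'}{2v},\qquad\Gamma=\Big\langle\frac{\hat R}{|\hat R|},\Delta\Big\rangle,$$

with $\Gamma=0$ if $\hat R=0$. Declare a spike if $\Gamma>n^{1/4}$. The total running time is $\mathrm{poly}(n)\,\mathsf t(d)$.

**Step 3: the null case.** Given $s$, the Gaussian vectors $\Delta$ and $Y'$ are uncorrelated. Hence $\Delta$ is independent of $A$, $X$, the training set and the estimator's randomness. Its covariance is at most $I/2$, so $\mathbb P(\Gamma>n^{1/4})=o(1)$.

**Step 4: the spiked case.** We may work under the law of Step 1. Put $W'=W_1+W_2$. By (b), given $A$, the point $X$ is generated exactly as in (2). With $R=W'-Y'/v$,

$$\Delta=\tfrac12R+\tfrac12(W_2-W_1).$$

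The difference $W_2-W_1$ is independent of $(A,Z,X)$ and of the training set. Its contribution to $\Gamma$ is therefore centered Gaussian with variance at most $1/4$.

Given $Z$, the coordinates of $R$ are independent centered Gaussians of variance $1-1/v\ge t^2$. Also $|Z|\in[0.9,1.1]$ with probability $1-o(1)$. Hence, with probability $1-o(1)$,

$$|R|^2\ge mt^2/2\ge\lambda^2n/(3p).$$

For good $A$, Proposition 1(iv) gives $\|g\|_{q_A}^2\le C\alpha n$. By the assumed guarantee, Markov's inequality and Proposition 1(iii), with probability at least $3/4-o(1)$,

$$|\hat R-R|=|\hat g'+W'|\le\sqrt{4Cc_p\varepsilon^2\alpha n}+C_1\sqrt n.$$

Since $\varepsilon^2\alpha=O(\lambda^2)$, taking $C_2$ large and then $c_p$ small makes this at most $|R|/2$. On these events $\langle\hat R/|\hat R|,R\rangle\ge|R|/2$. Thus $\Gamma\ge c\sqrt n>n^{1/4}$ with probability at least $3/4-o(1)$. □
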